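\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\vspace{1ex}}
\newcommand{\Lmax}{L_{\max}}
\newcommand{\Lopt}{L_{\max}^{\ast}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Limits of Additive Approximation for the\\ Open Shop Problem with Delivery Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximum lateness in open shops with a fixed number $m\ge2$ of
machines, and we compare the absolute error of an algorithm with the length $p$
of the longest operation. List scheduling in Jackson's order has error
$O(m)\,p$, even with release dates. We prove that, unless \texttt{P=NP}, every
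polynomial algorithm has worst-case error $\Omega(\sqrt m)\,p$. With release
dates the lower bound becomes $\Omega(m)\,p$, so that Jackson's list is then
optimal up to a constant factor. For two machines without release dates we find
the exact threshold: for every fixed $\eps>0$, an error of $(1+\eps)p$ can be
guaranteed in polynomial time, whereas guaranteeing $(1-\eps)p$ is
\texttt{NP}-hard.
\end{abstract}

\section{Introduction}

\textbf{Problem description.} An open shop has $m$ machines and $n$ jobs. Job
$j$ needs $p_{ij}$ units of uninterrupted processing on machine $i$, and may
visit the machines in any order. Two operations cannot overlap if they share a
job or a machine. Operations of length zero are ignored, and every job has at
least one operation of positive length. Job $j$ has a delivery time $q_j$. If
$C_j$ is its completion time, the quantity to minimize is
$\Lmax=\max_j(C_j+q_j)$, and its optimal value is $\Lopt$. For fixed $m$ this
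problem is written $Om||\Lmax$. It becomes $Om|r_j|\Lmax$ when job $j$ cannot
start before a release date $r_j$. All data are non-negative integers, so
starting times can be rounded down to integers.

Delivery times stand for due dates: with $q_j=T-d_j$, the criterion is the usual
maximum lateness $\max_j(C_j-d_j)$ plus a large constant $T$. A performance
ratio depends on this constant and may say very little about the lateness
itself~\cite{LS}. On a long horizon, a ratio of $1+\eps$ allows a job to be late
by a fixed fraction of the horizon although all due dates could be met. We
therefore use a measure that does not depend on $T$. Let $p=\max_{i,j}p_{ij}$.
An algorithm has \emph{error} $\kappa$ if on every instance its schedule $\pi$
satisfies
\[
\Lmax(\pi)\le\Lopt+\kappa\,p .
\]
An \emph{additive scheme}~\cite{Buchem} achieves error $\eps$ in polynomial time
for every fixed $\eps>0$. Since $p\le\Lopt$, it is in particular a polynomial
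time approximation scheme (PTAS).

\vspace{1ex}
\textbf{Related approximation results.} Kacem and Rapine~\cite{KR} gave a PTAS
for $Om||\Lmax$, which is strongly \texttt{NP}-hard from $m=2$ on~\cite{LLR}.
They also showed that every list scheduling algorithm has ratio $2$, and they
pointed to release dates as the next challenge. The following is known about
absolute errors.

\begin{itemize}
\item With release dates, Jackson's rule has error at most $1$ on one
machine~\cite{Carlier} and at most $2$ on any number of identical parallel
machines~\cite{Gusfield}. On one machine a small constant error is
\texttt{NP}-hard to achieve, since the problem is hard for two fixed job
lengths~\cite{EW}.

\item For the open shop makespan, list scheduling has error at most $m-1$ by an
argument of Racsm\'any~\cite{BF}. Fiala~\cite{Fiala} solved the problem exactly
when some machine load is a large enough multiple of $p$, and a load of $23mp$
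is now known to suffice~\cite{Cherniavskii}. Applying the PTAS of Sevastianov
and Woeginger~\cite{SW} to the other instances gives an additive scheme for
$Om||C_{\max}$.

\item When $m$ is part of the input, the makespan cannot be approximated below
$5/4$~\cite{Williamson}, and even below $4/3$~\cite{Ma}, unless \texttt{P=NP}.
These reductions only exclude small constant errors.

\item With preemption, release dates and due dates can be handled by linear
programming~\cite{CS}.
\end{itemize}
These facts suggest two questions. Can the PTAS of~\cite{KR} be strengthened to
an additive scheme, as for the makespan? If not, can the error at least be made
independent of $m$, as on parallel machines? We know of no earlier answer to
either.

\vspace{1ex}
\textbf{Contribution.} Unless \texttt{P=NP}, both answers are negative. The
table lists our bounds. There $m\ge2$ and $\eps>0$ are fixed, and $c>0$ is a
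small absolute constant.

\begin{center}
\begin{tabular}{lcc}
\hline
Problem & Error in polynomial time & \texttt{NP}-hard errors\\
\hline
$O2||\Lmax$ & $1+\eps$ & below $1$\\
$Om||\Lmax$ & $2m-2$ & below $\max\{1,c\sqrt m\}$\\
$Om|r_j|\Lmax$ & $3m-2$ & below $cm$\\
\hline
\end{tabular}
\end{center}
The first line is an exact threshold, and the third is tight up to a constant
factor. We do not close the gap in the second line. The lower bounds also hold
against pseudo-polynomial algorithms. With no complexity assumption, the same
construction shows that forbidding preemption can increase the optimum of
$Om||\Lmax$ by $\Omega(\sqrt m)\,p$.

\vspace{1ex}
\textbf{Organization of the paper.} Section~\ref{sec:list} bounds the error of
list scheduling. Section~\ref{sec:lower} proves the three lower bounds by a
single reduction. Section~\ref{sec:two} gives the two-machine algorithm, and
Section~\ref{sec:conc} states what remains open.

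\section{Error of List Scheduling}\label{sec:list}

In \emph{Jackson's list schedule}, the jobs are sorted by non-increasing
delivery time. Whenever a machine is free, it takes the first job of the list
that is released, still needs this machine, and is not running elsewhere. The
next bounds follow by combining the classical arguments of~\cite{BF}
and~\cite{Carlier}.

\begin{proposition}\label{prop:list}
Jackson's list schedule has error at most $2m-2$ for $Om||\Lmax$, and at most
$3m-2$ for $Om|r_j|\Lmax$.
\end{proposition}

\begin{proof}
Let job $u$ attain the maximum lateness, and let $i$ be the machine of its last
operation. Call an operation of machine $i$ \emph{urgent} if its job is $u$ or
precedes $u$ in the list. Call an integer time $t$ \emph{wasted} if machine $i$
is idle in $[t,t+1]$ or starts a non-urgent operation at $t$.

At a wasted time in $[r_u,C_u)$, job $u$ is running on another machine. The idle
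periods and non-urgent operations that begin at such times are thus covered by
the other operations of $u$, each prolonged by $p$. They take at most $2(m-1)p$
in total. Without release dates, the urgent work plus $q_u$ is at most $\Lopt$,
and the first bound follows.

With release dates, let $t$ be the last wasted time before $r_u$, where $-1$
counts as wasted. It accounts for at most $p$ more lost time. An urgent
operation that is released and unprocessed at $t$ belongs to a running job, so
there are at most $m-1$ of them. The urgent work $P'$ released after $t$
includes an operation of $u$, hence $t+P'+q_u\le\Lopt$. The second bound follows
from $C_u\le t+p+(m-1)p+P'+2(m-1)p$.
\end{proof}

We shall also use a standard symmetry. The map $t\mapsto T-t$ turns a schedule
with $\Lmax\le T$ into a schedule of makespan at most $T$ that respects the
release dates $r_j=q_j$, and conversely. So $Om||\Lmax$ and its \emph{mirror
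problem} $Om|r_j|C_{\max}$ have the same optimum and admit the same errors.

\section{Lower Bounds}\label{sec:lower}

The idea is the following. If all machines are fully loaded over a long horizon,
a good schedule has long periods without any idle time. When almost all
operations have the same length $U$, each machine then starts them at a fixed
offset modulo $U$, which we call its phase. We build \emph{tests} that cause a
large delay unless almost all phases are exactly equal. Between the tests we
make some phases drift. The drift can only be cancelled by inserting short jobs
of exactly the right total length, which is a hard packing problem.

\subsection{Description of the Reduction}

An instance of three-dimensional matching is a set of triples
$\mathcal E\subseteq\{1,\dots,N\}^3$. A matching is a subset in which no two
triples agree in any coordinate. Petrank~\cite{Petrank} proved that, for some
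constant $0<\gamma\le1/2$, it is \texttt{NP}-hard to distinguish instances with
a matching of size $N$ from instances in which every matching has size at most
$(1-\gamma)N$.

The reduction has constant integer parameters $b\ge1$, $h\ge1$ and $e\ge2$. The
gap will be $(b-1/e)p$. We require
\begin{equation}\label{eq:h}
2h-2\le\frac{\gamma}{8}\lfloor m/2\rfloor ,
\end{equation}
which implies $2h\le m$. We may assume that $N>2b/\gamma$. Let
\[
\nu=|\mathcal E|+2N,\qquad R=2mbe\nu,\qquad Z=10RN,\qquad G=2b,
\]
\[
V=2\nu GZ^5,\qquad U=eV,\qquad K=mbU.
\]
The longest operation will have length $p=U$. A \emph{single} is a job with only
one operation.

\vspace{1ex}
\textbf{Items.} Take $R$ disjoint copies of $\mathcal E$, and number the
elements of each coordinate from $1$ to $RN$. We encode them by digits in the
usual way~\cite{GJ}. Write
\[
\langle a_3,a_2,a_1,a_0\rangle=G\,(Z^5+a_3Z^3+a_2Z^2+a_1Z+a_0).
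\]
A triple $(x,y,z)$ gives an \emph{item} of size $\langle0,x,RN-y,RN-z\rangle$.
An element $y$ of the second coordinate gives an item $\langle1,0,y,0\rangle$,
and an element $z$ of the third gives an item $\langle3,0,0,z\rangle$. An
element $x$ of the first coordinate gives a \emph{target}
\[
B_x=G\,(3Z^5+4Z^3+xZ^2+RNZ+RN)<U .
\]
Each copy has $\nu$ items, of total size at most $V$. Its \emph{surplus} is this
total minus the sum of its $N$ targets. If a surplus is negative there is no
matching of size $N$ (see Lemma~\ref{lem:digits}), so we assume that none is.

\vspace{1ex}
\textbf{Tests.} The horizon $[0,T]$ is cut into segments whose lengths are
multiples of $U$. Each segment has its own jobs, released inside it, and we
describe it with time counted from its beginning. Due dates equal $T$ unless
stated otherwise. A \emph{test} is a segment with a \emph{reference schedule} of
its jobs that fills it exactly on every machine. There are two kinds.

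A \emph{zone test} has parameters $\ell$ and $g$ with $h=\ell g$. It is defined
by an ordered pair $(X,Y)$ of disjoint sets of $h$ machines, and consists of
$2g$ zones of length $\ell U$. At time $0$ we release $h$ \emph{long jobs}, each
with an operation of length $U$ on every machine of $X\cup Y$. At the start of
each odd zone, every machine outside $X$ receives $\ell$ singles of length $U$.
At the start of each even zone, so does every machine outside $Y$. In the
reference schedule the singles run in their own zones. The long jobs follow a
Latin square on $X$ in the $h$ slots of the odd zones, and one on $Y$ in the $h$
slots of the even zones.

A \emph{relay test} is defined by a sequence $i_0,\dots,i_k$ of distinct
machines, where $k=2h-1$, and by offsets $s_0,\dots,s_k\in\{1,\dots,U\}$ with
$s_a\ne s_{a+1}$ for $a<k$. Let
\[
t_0=(b+1)U+s_0,\qquad t_{a+1}=t_a+\big((s_{a+1}-s_a)\bmod U\big),\qquad H=2b+k+3 .
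\]
Then $t_a\equiv s_a\pmod U$ and $t_k+bU<(H-1)U$. The test has length $(H+b)U$.
In its reference schedule a \emph{relay job} occupies machine $i_a$ during
$[t_a,t_{a+1}]$, for $a=0,\dots,k-1$. Each of these $k$ machines also runs an
\emph{opening} single in $[0,s_a]$, and a \emph{closing} single that ends at
$HU$ and starts at the time of $[(H-1)U,HU)$ congruent to $t_{a+1}$. All
remaining time on all machines is filled with singles of length $U$. Every job
of a relay test is released when it starts in the reference schedule and is due
when it ends there.

A \emph{suite} is the concatenation of all the tests of one of the following
families. Each instance uses a single family.
\begin{itemize}
\item[(A)] Zone tests with $b=\ell=g=h=1$.
\item[(B)] Zone tests with $\ell=8b$ and $g=4b+2$.
\item[(C)] Relay tests with $h=b+2$.
\end{itemize}

\textbf{The instance.} Declare $\lfloor m/2\rfloor$ machines \emph{active} and
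the others \emph{passive}.
\begin{enumerate}
\item A \emph{drift} of value $B$ is a segment of length $BU$. At its start
every machine receives $B$ singles, called drift jobs. They have length $U-1$ on
active machines and $U$ on passive machines.
\item A \emph{stretch} consists of $K$ consecutive suites.
\item The \emph{block} of a copy of $\mathcal E$ consists of $N+1$ stretches,
separated by $N$ drifts whose values are the targets of this copy, and followed
by a drift whose value is the surplus. At the start of the block, every active
machine receives all the items of the copy as singles.
\item A \emph{cycle} consists of the $R$ blocks, and the horizon consists of $K$
cycles.
\end{enumerate}
On each machine, the work of a block equals its length, so the total load is
$T$. For fixed $m$, $b$ and $e$, the number of jobs and all the numbers are
polynomial in $N$.

\subsection{Analysis of the Reduction}

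\begin{lemma}\label{lem:digits}
A multiset of items has total size $B_x$ if and only if it consists of the items
of a triple $(x,y,z)$, of $y$ and of $z$.
\end{lemma}

\begin{proof}
Two items are too few and four are too many. Adding three items produces no
carry in base $Z$. Three digits from $\{0,1,3\}$ sum to $4$ only as $0+1+3$, so
there is one item of each type. The three lowest digits then say exactly that
the triple agrees with $x$, $y$ and $z$.
\end{proof}

\begin{lemma}\label{lem:yes}
If $\mathcal E$ has a matching of size $N$, all due dates can be met. If
preemption is allowed, they can be met in any case.
\end{lemma}

\begin{proof}
Use the reference schedule in every test, and run the drift jobs in their own
drift. A drift of value $B$ leaves $B$ free units on each active machine. A
matching of size $N$ provides three items for each target, and the other items
fill the last drift of the block. With preemption the items can be cut as
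needed.
\end{proof}

For the converse, fix a schedule $\pi$ with integer starting times in which
\begin{equation}\label{eq:late}
C_j<d_j+bU-V\qquad\text{for every job } j .
\end{equation}
Each machine has load $T$, so it is idle for less than $bU-V$ in $[0,T]$. Let a
test start at time $t$. The \emph{backlog} of a machine at $t$ is the work it
has left on the jobs of earlier segments and on the items released at or before
$t$. These jobs bring at most $t+V$ units of work, and no other job can be
processed before $t$. Hence
\begin{equation}\label{eq:backlog}
\text{at the start of a test, every backlog is less than } bU .
\end{equation}

The total idle time is less than $K$, so some cycle has no idle time. We work in
this cycle from now on. A suite is \emph{quiet} if no machine spends any time on
an item or a drift job during it. By~(\ref{eq:backlog}), such jobs take less
than $K$ units in total during a stretch. So every stretch contains a quiet
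suite.

Consider the total time before a quiet suite during which machine $i$ is idle or
processes items or drift jobs. The \emph{phase} $\varphi_i\in\{0,\dots,U-1\}$ of
the machine in this suite is that time modulo $U$. An operation of machine $i$
that overlaps the suite starts at a time congruent, modulo $U$, to
\begin{equation}\label{eq:start}
\varphi_i+\text{the total length of the test operations that precede it on } i .
\end{equation}

\begin{lemma}\label{lem:phase}
In a quiet suite, all but at most $2h-2$ machines have the same phase.
\end{lemma}

\begin{proof}
Sort the machines by phase. Let $Y$ be the first $h$ and $X$ the last $h$ of
them. If the lemma fails, every phase in $X$ is strictly larger than every phase
in $Y$. We derive a contradiction for each family. In families (A) and (B) we
use the test $(X,Y)$. There all test operations have length $U$, so
by~(\ref{eq:start}) machine $i$ starts operations exactly at the times congruent
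to $\varphi_i$.

\smallskip
\emph{Family (A).} Let $X=\{i\}$ and $Y=\{i'\}$. By~(\ref{eq:backlog}), no
operation of an earlier test is still waiting. So the operation that $i$ starts
at time $\varphi_i$ belongs to the long job. Only two operations are available
to $i'$ during the test, so $i'$ starts the long job at $\varphi_{i'}$ or at
$U+\varphi_{i'}$. Both choices overlap $[\varphi_i,\varphi_i+U]$.

\smallskip
\emph{Family (B).} Take $U$ as the time unit. Let $w_X(t)$ and $w_Y(t)$ be the
work done on the long jobs of the test by the machines of $X$ and of $Y$ up to
time $t$. Let $w_X^\ast(t)$ and $w_Y^\ast(t)$ be the same quantities in the
reference schedule. Let $t$ be a zone boundary. No machine is idle, and apart
from the long jobs it can only process its backlog and its singles. Therefore
$w_X(t)\ge w_X^\ast(t)-hb$ and $w_Y(t)\ge w_Y^\ast(t)-hb$. As there are $h$ long
jobs, we also have $w_X(t)+w_Y(t)\le ht=w_X^\ast(t)+w_Y^\ast(t)$. Hence
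\begin{equation}\label{eq:track}
|w_X(t)-w_X^\ast(t)|\le hb\qquad\text{and}\qquad|w_Y(t)-w_Y^\ast(t)|\le hb .
\end{equation}
In particular, the long jobs wait for at most $2hb$ in total during the test.

By~(\ref{eq:track}), $w_X$ grows by at least $h\ell-2hb=3h\ell/4$ in an odd
zone. So at least $3h/4$ long jobs visit $X$ in that zone. In the same way at
least $3h/4$ visit $Y$ in the next zone, and at least $h/2$ do both. Each of
these has a \emph{descent} inside the two zones, that is, an operation on $X$
whose successor in the job is on $Y$. The test thus contains at least $gh/2$
descents.

Consider the operations of one long job that overlap the test. Write their
starting times, in order, as $n_a+f_a$ with $n_a$ an integer and $0\le f_a<1$.
Then $n_{a+1}\ge n_a+1$. At a descent $f_{a+1}<f_a$, and so $n_{a+1}\ge n_a+2$.
Summing the gaps between consecutive operations shows that a job with $d$
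descents waits for more than $d-1$. The total waiting time is therefore more
than $gh/2-h=2hb$, a contradiction.

\smallskip
\emph{Family (C).} Let $i_0,\dots,i_k$ alternate between $X$ and $Y$, and choose
$s_a\equiv-\varphi_{i_a}\pmod U$. Consecutive offsets are distinct, so this
defines a test of the suite. Reversing the sequence replaces each length
$t_{a+1}-t_a$ by $U$ minus that length. We may thus assume that
$t_k-t_0\le kU/2$.

By~(\ref{eq:late}), the opening, relay and closing jobs of every test end inside
that test. On each machine their lengths add up to a multiple of $U$. Also
by~(\ref{eq:late}), our relay job runs after the opening jobs of its test have
ended and before the closing jobs are released. By~(\ref{eq:start}), its
operation on $i_a$ starts at a time congruent to $\varphi_{i_a}+s_a\equiv0$. Its
$k$ operations therefore start at distinct multiples of $U$, and it ends after
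$t_0+(k-1)U$. It is late by more than $(k/2-1)U=(b+1/2)U$, contrary
to~(\ref{eq:late}).
\end{proof}

\begin{lemma}\label{lem:no}
If a schedule satisfies~(\ref{eq:late}), then $\mathcal E$ has a matching of
size greater than $(1-\gamma)N$.
\end{lemma}

\begin{proof}
Every item has size at least $GZ^5$. By~(\ref{eq:backlog}), fewer than
$mbU/(GZ^5)=R$ items from earlier cycles are waiting at the start of our cycle.
Choose a copy of $\mathcal E$ to which none of them belongs. In its block,
select one quiet suite in each of the $N+1$ stretches.

The phase of a passive machine is the same in all these suites. By
Lemma~\ref{lem:phase} and~(\ref{eq:h}), the common phase of each suite is shared
by a strict majority of the passive machines. So it has the same value
$\varphi^\ast$ in all of them. By averaging, some active machine $i$ has a phase
other than $\varphi^\ast$ in at most
\[
(N+1)\frac{2h-2}{\lfloor m/2\rfloor}\le\frac{\gamma N}{4}
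\]
of the suites. For at least $N-\gamma N/2$ targets $B_x$, it thus has phase
$\varphi^\ast$ in both selected suites around the drift of value $B_x$.

Fix such a target. Between the starts of the two suites, machine $i$ processes
items of total size $S$ and some number $d$ of drift jobs, all of them entirely.
The equality of the phases gives $S+d(U-1)\equiv0$, that is,
$S\equiv d\pmod U$. We have $d=B_x+d_1-d_2$, where $d_1$ and $d_2$ count the
drift jobs waiting at the starts of the two suites. By~(\ref{eq:backlog}), both
counts are less than $2b=G$. Since $G$ divides $S$, $U$ and $B_x$, we get
$d_1=d_2$ and $S\equiv B_x\pmod U$. So $S=B_x$ or $S>U$.

All the items concerned are in the backlog at the first selected suite. The case
$S>U$ therefore occurs fewer than $b<\gamma N/2$ times, and $S=B_x$ holds for
more than $(1-\gamma)N$ targets. By Lemma~\ref{lem:digits}, each of them uses a
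triple $(x,y,z)$ of our copy together with the items of $y$ and $z$. By the
choice of the copy, machine $i$ has only one job for each such item. These
triples form a matching.
\end{proof}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. For every fixed $m\ge2$,
unless \texttt{P=NP}, no polynomial or pseudo-polynomial algorithm has
\begin{enumerate}
\item[(i)] error less than $\max\{1,c\sqrt m\}$ for $Om||\Lmax$, or
\item[(ii)] error less than $cm$ for $Om|r_j|\Lmax$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $q_j=T-d_j$. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, it is
\texttt{NP}-hard to distinguish $\Lopt\le T$ from $\Lopt\ge T+(b-1/e)p$, even
with polynomially bounded numbers. As $e$ is arbitrary, every error below $b$ is
excluded.

With families (A) and (B) all the $q_j$ are zero, so the instance belongs to the
mirror problem of $Om||\Lmax$. Family (A) satisfies~(\ref{eq:h}) for every
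$m\ge2$ and gives $b=1$. In general, (\ref{eq:h}) holds if
$2h-2\le\gamma m/24$. In family (B) we have $h\le48b^2$, so we can take
$b=\lfloor\sqrt{\gamma m}/48\rfloor$ when this is positive. In family (C) we
have $2h-2\le4b$, so we can take $b=\lfloor\gamma m/96\rfloor$ when this is
positive. Using family (A) for the smaller values of $m$, we obtain both claims
with $c=\gamma/192$.
\end{proof}

\begin{corollary}
For $m\ge2$, there are instances of $Om||\Lmax$ whose optimum exceeds the
preemptive optimum by $\Omega(\sqrt m)\,p$.
\end{corollary}

\begin{proof}
Apply the construction for~(i), with $e=2$, to
$\mathcal E=\{1\}\times\{1,\dots,N\}^2$ for a large $N$. The surpluses are
positive and no matching has two triples. Lemmas~\ref{lem:yes}
and~\ref{lem:no} give the gap.
\end{proof}

\section{Two Machines}\label{sec:two}

On two machines, Proposition~\ref{prop:list} gives error $2$ and
Theorem~\ref{thm:lower} excludes errors below $1$. We now show that $1$ is the
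right value. We work with the mirror problem $O2|r_j|C_{\max}$, and we assume
that $1/\eps$ is an integer. The algorithm solves exactly a relaxation in which
only one operation of each job with two long operations gets a starting time.
All other work is then inserted greedily.

\subsection{Description of the Algorithm}

Take $\eps p/n$ as the time unit, and round all lengths and release dates up to
integers. The longest operation is unchanged, and now $p=n/\eps$. A critical
path contains one release date and at most $2n$ operations, so the optimum grows
by at most $2n+1\le3\eps p$. If two consecutive release dates differ by more
than $2np$, we run the earlier jobs inside that gap and remove them. We then
move the first release date to $0$. The optimum $C^\ast$ of the resulting
instance is at most $2n(n+1)p$.

Let $\delta=\eps p\ge1$. An operation is \emph{large} if it is longer than
$\delta$, and \emph{small} otherwise. A job is \emph{heavy} if it has two large
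operations, and \emph{light} otherwise.

A \emph{plan} chooses for each heavy job $j$ a \emph{first} operation, and an
integer starting time at least $r_j$ for it. First operations on the same
machine must not overlap. The other operation of $j$ is its \emph{second}
operation. For an integer $t\ge0$, let $w_i(t)$ be the total length, on machine
$i$, of
\begin{itemize}
\item the parts of first operations planned after $t$,
\item the second operations whose first operation is planned to end after $t$,
\item the operations of light jobs with $r_j>t$.
\end{itemize}
For a given integer $T$, the \emph{margin} of machine $i$ is
$M_i(t)=T-t-w_i(t)$. The plan is \emph{$T$-valid} if both margins are
non-negative for $t=0,\dots,T$. An optimal schedule induces a $C^\ast$-valid
plan.

The \emph{state} of a plan at time $t$ consists of $t$, the first operations in
progress with their remaining lengths, and the \emph{waiting} jobs. These are
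the heavy jobs with $r_j\le t$ whose first operation does not start before $t$.
The state determines both margins. To \emph{flush} a state is to repeat the
following while at least two jobs are waiting: each free machine starts the
waiting job of least index, and time advances by one unit. Let
$k_0=21/\eps^3$.

\vspace{1ex}
\texttt{ALGORITHM PLAN-AND-FILL}
\begin{enumerate}
\item Run Step 2 for $T=P,P+1,\dots$, where $P$ is the largest machine load,
until it succeeds.

\item Explore the states reachable from the state at time $0$. From a state with
fewer than $k_0$ waiting jobs, each free machine starts any waiting job or
nothing, and time advances by one unit. Any other state is flushed. Discard a
move if a margin becomes negative. If time $T$ is reached, keep the
corresponding $T$-valid plan.

\item On each machine, put the large operations of light jobs in a queue sorted
by release date. An operation leaves the queue when it starts. At each integer
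time $t$, examine the free machines in turn. Each starts an operation of the
first possible type below, if there is one:
\begin{enumerate}
\item its next first operation in the plan, if planned to start at or before
$t$;
\item a second operation whose first operation has been completed;
\item the head of its queue, if released;
\item a released small operation whose job is not running and does not own the
head of the other queue.
\end{enumerate}
\end{enumerate}

\subsection{Analysis of the Algorithm}

We first show that flushing loses nothing. The definition of $w_i$ gives two
facts about a step from $t$ to $t+1$.
\begin{enumerate}
\item[(F1)] The margin $M_i$ does not decrease if the plan runs a first
operation on machine $i$. Otherwise it decreases by at most $1$.
\item[(F2)] It gains in addition more than $\delta$ if a first operation ends at
$t+1$ on the other machine.
\end{enumerate}
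Call a state \emph{viable} if its margins are non-negative and it can be
continued up to time $T$ with non-negative margins.

\begin{lemma}\label{lem:flush}
Flushing a viable state with at least $k_0$ waiting jobs keeps the margins
non-negative and ends in a viable state.
\end{lemma}

\begin{proof}
Let the flush end at time $t_1$. Both machines are busy throughout it, so the
margins do not decrease. In particular $t_1\le T$. At least $k_0-3$ first
operations are run entirely during the flush, which therefore lasts at least
$(k_0-3)\delta/2\ge9p/\eps^2$. Each machine thus completes at least $9/\eps^2$
first operations, and (F2) gives
\[
M_i(t_1)\ge9p/\eps\ge D+3p,\qquad\text{where } D=(2/\eps+2)p .
\]

Let $\Pi$ be a continuation of the original state with non-negative margins. We
use the large margins at $t_1$ to catch up with $\Pi$. Call a heavy job
\emph{new} if it is released after $t_1$. Let $F_i(t)$ be the time in $[t_1,t]$
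during which $\Pi$ runs no new job on machine $i$. Let $t_2$ be the first time
at which one of the $F_i$ reaches $D$. By symmetry, suppose that $F_2(t_2)=D$.

We continue the flushed state by a plan $\Pi'$ as follows.
\begin{itemize}
\item The first operations in progress at $t_1$, and that of the only waiting
job if there is one, are completed by $t_1+2p$.
\item The new jobs that $\Pi$ starts on machine $1$ before $t_1+2p$ get their
first operation on machine $2$ instead. There are at most $2/\eps$ of them, so
they fit in $[t_1+2p,t_1+D]$.
\item The other new jobs of machine $1$ keep their starting times.
\item A new job that $\Pi$ starts on machine $2$ at time $s$ is delayed by
$\max\{0,D-F_2(s)\}$. The delayed jobs then run back to back from $t_1+D$ to
$t_2$.
\end{itemize}
In $[t_1,t_2]$, the plan $\Pi'$ leaves machine $2$ unused for at most $D$, and
machine $1$ for at most $F_1(t_2)+3p\le D+3p$. By (F1) its margins stay
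non-negative up to $t_2$. From $t_2$ on, every heavy job has either completed
its first operation in $\Pi'$ or is planned exactly as in $\Pi$. So the margins
of $\Pi'$ are at least those of $\Pi$.
\end{proof}

\begin{lemma}\label{lem:fill}
Given a $T$-valid plan with $T\ge P$, Step 3 builds a feasible schedule of
makespan at most $T+p+5\delta$.
\end{lemma}

\begin{proof}
Only rule (c) could create a conflict. Suppose that it starts an operation at
time $t$ while the small operation of the same job, started at $t'$, is still
running. Then $t-t'<\delta$. By rule (d), the queue had another head when the
small operation started. That head is large and was run entirely in $[t',t]$,
which is impossible.

Every first operation starts at most $p$ after its planned time $s$. Indeed, by
induction the previous first operation on its machine ends by $s+p$. Any other
operation in progress at time $s$ also ends by $s+p$, and rule (a) has priority.

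We claim that at time $T+p+1$ each machine $i$ has at most $2\delta$ work left.
If it is never idle in $[p,T+p+1]$, this follows from $T\ge P$. Otherwise let
$[t,t+1]$ be its last idle slot in this interval. At time $t$ its remaining
operations are
\begin{itemize}
\item first operations planned to start after $t$,
\item second operations whose first operation is not completed, and is
therefore planned to end after $t-p$,
\item operations of light jobs released after $t$, and
\item at most two small operations excluded by rule (d).
\end{itemize}
Their total length is at most $w_i(t-p)+2\delta\le T+p-t+2\delta$. The machine
works for $T+p-t$ units between $t+1$ and $T+p+1$, which proves the claim.

Validity gives $w_i(T)=0$. So by time $T+p+1$ all jobs are released and all
first operations are completed. From then on at least one machine is busy until
the end. The makespan is at most $T+p+1+4\delta$.
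\end{proof}

\begin{theorem}\label{thm:two}
For every fixed $\eps>0$, problem $O2||\Lmax$ has a polynomial algorithm with
error $1+\eps$. Unless \texttt{P=NP}, it has none with error $1-\eps$.
\end{theorem}

\begin{proof}
If a $T$-valid plan exists, the initial state is viable. By
Lemma~\ref{lem:flush}, Step 2 can then pass from viable state to viable state
until time $T$. Step 1 therefore stops with $T\le C^\ast$. By
Lemma~\ref{lem:fill} and the initial rounding, the error is at most $1+8\eps$.

The values of $T$ and $p$ are polynomial in $n$ and $1/\eps$. There are
$O(Tp^2(n+1)^{k_0+2})$ states with fewer than $k_0$ waiting jobs. Each has
$O(n^2)$ successors, and a flush takes polynomial time. So the algorithm is
polynomial for fixed $\eps$, and it remains to rescale $\eps$. The second
statement is Theorem~\ref{thm:lower}(i).
\end{proof}

\section{Conclusion}\label{sec:conc}

For a fixed number of machines, the makespan and the maximum lateness both admit
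a PTAS, but their absolute errors behave differently. The makespan has an
additive scheme. Unless \texttt{P=NP}, the error for the maximum lateness must
grow with the number of machines. Under the same assumption its order is exactly
$m$ when there are release dates, and its threshold is exactly $1$ on two
machines without release dates.

The order of the best error for $Om||\Lmax$ remains open between $\sqrt m$ and
$m$. Our reduction also has size exponential in $m$. It would be interesting to
know which errors are possible when the number of jobs is polynomial in the
number of machines.

\end{document}
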